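# Dimension of the Optimal Windows of Shepp Statistics for Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Z_H(\tau,s)=B_H(s+\tau)-B_H(s)$, where $B_H$ is a fractional Brownian motion with Hurst index $H\in(0,1)$. For each window length $\tau\in[a,b]$, $0<a<b$, mark the points $s\in[0,T]$ at which $Z_H(\tau,\cdot)$ is largest. We show that the marked set almost surely has Hausdorff and Minkowski dimension $d_H=\inf_{0<q\le1}(1+q-\zeta_H(q))$. Here $\zeta_H(q)$ is the decay exponent of the $q$th moment of the probability that a two-sided fractional Brownian motion stays below a frozen independent copy. On a grid of mesh $1/n$ there are $n^{d_H+o(1)}$ marked points. We prove that $2\sqrt2-2\le d_H<1$ for every $H$, and that $d_H\to2\sqrt2-2$ as $H\to0$.

**Key Words:** Shepp statistics; scan statistics; fractional Brownian motion; Hausdorff dimension; persistence; random wall.

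**AMS Classification:** Primary 60G15; secondary 60G17, 60G22, 60G70

## 1 Introduction

Let $\{B_H(t),t\in\mathbb R\}$ be a standard fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, that is, a continuous centered Gaussian process with $B_H(0)=0$ and $\mathbb E(B_H(t)-B_H(s))^2=|t-s|^{2H}$. Put
$$Z_H(\tau,s)=B_H(s+\tau)-B_H(s).$$
The Shepp statistic $\max_{0\le s\le T}Z_H(\tau,s)$ is the largest gain over a window of length $\tau$. Its size is well understood. For $H=1/2$ its distribution goes back to Shepp (1971). The exact tail of its maximum over $\tau\in[0,1]$ was found by Zholud (2008) for $H=1/2$, by Hashorva and Tan (2013) for $H<1/2$, and by Dębicki, Hashorva and Ji (2016) for $H>1/2$.

A scan also reports a location, and this location moves with the window length. We ask how many locations are ever reported. For fixed $T>0$ and $0<a<b$, consider the compact set
$$\mathcal E=\Bigl\{s\in[0,T]:\ Z_H(\tau,s)=\max_{0\le s'\le T}Z_H(\tau,s')\ \text{ for some }\tau\in[a,b]\Bigr\}.$$
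For sampled data, let $\mathcal N_n$ be the number of points defined in the same way with $s,s',\tau$ restricted to $n^{-1}\mathbb Z$. There are of order $n$ window lengths, so one might expect $\mathcal N_n$ to be of order $n$. We show that it is polynomially smaller, and we identify the exponent. To our knowledge $\mathcal E$ has not been studied before, even for Brownian motion.

A window $[s,t]$ is locally optimal when the path seen from $t$ stays below the path seen from $s$, in both time directions. By Molchan (1999),
$$P\bigl(B_H(x)\le1\text{ for }|x|\le R\bigr)=R^{-1+o(1)},\qquad R\to\infty;\tag{1.1}$$
see Mönch (2026) and Hashorva and Novikov (2026) for sharper persistence asymptotics. A first moment calculation based on (1.1) gives only the trivial bound $1$ for the dimension of $\mathcal E$. It misses the rare points $s$ from which the path rises steeply on both sides, each of which is matched with many points $t$.

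This distinguishes $\mathcal E$ from the record times of fBm (Benigni et al. (2018)) and from its slow points (Davis (1983), Khoshnevisan and Lee (2026)), where the barrier is deterministic. The closest model is that of Mallein and Miłoś (2018). They proved that the probability for a Brownian motion to stay above a frozen Brownian wall typically decays with a larger exponent than its mean. We need the fractional moments of such a probability, for every $H$. Its integer moments are the survival probabilities of the pursuit problem; see Bramson and Griffeath (1991) and Molchan (2020). Dimension formulas involving a minimum over fractional moments were found by Dekking and Grimmett (1988) and Falconer (1989) for projections of random Cantor sets.

Section 2 states the results and Section 3 contains the proofs.

## 2 Main Results

Let $X,Y$ be independent copies of $B_H$, and set
$$p_R=P\bigl(Y(x)\le X(x)+1\text{ for }|x|\le R\ \big|\ X\bigr).$$

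**Proposition 2.1.** *For every $H\in(0,1)$ and $q>0$ the limit*
$$\zeta_H(q)=-\lim_{R\to\infty}\frac{\ln\mathbb E p_R^q}{\ln R}$$
*exists and is finite. The function $\zeta_H$ is nondecreasing and concave, and $\zeta_H(1)=1$.*

Define
$$d_H=\inf_{0<q\le1}\bigl(1+q-\zeta_H(q)\bigr).$$
We write $\dim$ for the Hausdorff dimension and $\dim_M$ for the Minkowski dimension.

**Theorem 2.2.** *For every $H\in(0,1)$, $T>0$ and $0<a<b$, almost surely*
$$\dim\mathcal E=\dim_M\mathcal E=\lim_{n\to\infty}\frac{\ln\mathcal N_n}{\ln n}=d_H.$$

**Theorem 2.3.** *For every $H\in(0,1)$ and $q\in(0,1)$ we have $q<\zeta_H(q)\le2q/(1+q)$. Consequently*
$$2\sqrt2-2\le d_H<1.$$
*Moreover, $\lim_{H\to0}d_H=2\sqrt2-2\approx0.828$ and $d_{1/2}\le\sqrt2-1/2\approx0.914$.*

**Remark.** a) Dividing $Z_H$ by $\tau^H$, or subtracting a penalty that depends only on $\tau$, does not change $\mathcal E$. So the results apply to the standardised Shepp statistics as well. By countable stability, the Hausdorff dimension is also $d_H$ when $\tau$ ranges over $(0,1]$.

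b) The optimal pairs $(\tau,s)$ form a compact set that projects onto $[a,b]$. By Marstrand's projection theorem, the points $s+\lambda\tau$ form a set of dimension $1$ for almost every $\lambda$. Thus $\lambda=0$ is an exceptional direction.

c) For integer $q$, $\zeta_{1/2}(q)$ is twice the survival exponent of a Brownian prey chased from one side by $q$ Brownian predators. We do not have a closed form for $d_H$ at any fixed $H$.

## 3 Proofs

Write $\theta_tf(x)=f(t+x)-f(t)$, and give $C(\mathbb R)$ the locally uniform topology. Constants $c,C>0$ may change from line to line, and do not depend on $\ell$ below unless this is indicated. Let $\Psi$ be the standard normal survival function.

If $G$ is a centered Gaussian process, $f$ is a Cameron–Martin function of $G$ with norm $\|f\|$, and $F\ge0$, then the Cameron–Martin formula and Hölder's inequality give
$$\mathbb EF(G)^q\le\bigl(\mathbb EF(G+f)\bigr)^q\exp\Bigl(\frac{q\|f\|^2}{2(1-q)}\Bigr),\qquad0<q<1.\tag{3.1}$$

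Let $\psi\ge0$ be a multiple of a fixed smooth even function supported in $[-1/2,1/2]$. Put $\phi=\psi*\psi$ and $e_x(y,r)=r^{H-1}\psi((x-y)/r)$. For a white noise $W$ on $\mathbb R\times(0,\infty)$ and a bounded function $\chi$, define
$$W[\chi](x)=\int\chi(\ln r)(e_x-e_0)\,dW.$$
This process has stationary increments, with
$$\mathbb E\,W[\chi](x)^2=2\int_0^\infty\chi(\ln r)^2r^{2H-1}\bigl(\phi(0)-\phi(x/r)\bigr)\,dr.\tag{3.2}$$
We normalise $\psi$ so that $W[1]$ is a standard fBm. Two properties follow from the definition.

**(P1)** If $\chi=0$ on $[v,\infty)$, the increments of $W[\chi]$ on intervals at distance at least $e^v$ are independent. If $\chi=0$ on $(-\infty,v)$, then $W[\chi]$ has smooth paths.

**(P2)** The function $\int_{r_0}^{r_1}\chi(\ln r)r^{H-1}(\phi(0)-\phi(x/r))\,dr$ is a Cameron–Martin function of $W[\chi]$, with squared norm at most $\phi(0)\ln(r_1/r_0)$. It arises from shifting $W$ by $-r^{-1}\psi(y/r)1_{\{r_0<r<r_1\}}$.

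Put $\gamma=\min(H,1-H)/2$ and $\|\chi\|_v=\sup_w|\chi(w)|e^{-\gamma|w-v|}$.

**Lemma 3.1.** *For all $v\in\mathbb R$ and $\lambda>0$,*
$$P\Bigl(\sup_{|x|\le e^{v+1}}|W[\chi](x)|>\lambda\|\chi\|_ve^{Hv}\Bigr)\le Ce^{-c\lambda^2}.$$

**Proof:** By scaling take $v=0$. By (3.2), an increment of length $e^j\le2e$ has variance at most
$$Ce^{2Hj}\int\chi(w)^2e^{-4\gamma|w-j|}\,dw\le C\|\chi\|_0^2e^{2Hj+2\gamma|j|}\le C\|\chi\|_0^2e^{Hj}.$$
Dudley's bound and the Borell–TIS inequality give the claim. $\Box$

We now cut the scales into overlapping blocks. The cutoff varies slowly, as in the IMS localisation formula for Schrödinger operators. For large real $\ell$ set
$$m=\ell^{3/4},\qquad K=e^\ell,\qquad\kappa=\ell^{-1/16}.$$
From now on $\chi(v)$ equals $\sin(\pi v/2m)$ on $[0,m]$, $1$ on $[m,\ell]$, $\cos(\pi(v-\ell)/2m)$ on $[\ell,\ell+m]$, and $0$ elsewhere. The functions $\chi_n=\chi(\cdot-n\ell)$ satisfy $\sum_{n\in\mathbb Z}\chi_n^2=1$.

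Let $\xi=W[\chi]$, and write $f^{(n)}(x)=K^{nH}f(K^{-n}x)$. Then $\xi^{(n)}$ has the law of $W[\chi_n]$. Let $h$ be the function in (P2) with $r_0=1$ and $r_1=e^{\ell+m}$. Define
$$g(x)=\begin{cases}\kappa h(x)-\ell^{-1/9}|x|^H\min(1,|x|)^{\gamma/2},&|x|\le K^2,\\-2|x|^{H-\gamma/4},&|x|>K^2.\end{cases}$$

The negative terms of all the $g^{(n)}(x)$ sum to at most $C\ell^{-1/9}|x|^H$ in absolute value. Also
$$h^{(n)}(x)\ge\phi(0)\int_{|x|/e}^{|x|}\chi_n(\ln r)r^{H-1}\,dr,$$
and the right side vanishes unless $K^{-n}|x|\le K^2$. Hence there is $c_0>0$ such that, for large $\ell$ and every $\mathcal I\subset\mathbb Z$,
$$\sum_{n\in\mathcal I}g^{(n)}(x)\ge\begin{cases}-|x|^H&\text{for all }x,\\c_0\kappa|x|^H&\text{if }\sum_{n\in\mathcal I}\chi_n^2=1\text{ on }[\ln|x|-1,\ln|x|].\end{cases}\tag{3.3}$$

Let $\mathcal C$ be the set of continuous $f$ with $|f(x)|\le|x|^{H-\gamma/4}$ for $|x|\ge K^2$. Put
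$$A(f)=\{\bar f\in\mathcal C:\ f-\bar f\ge g\text{ on }[-K^2,K^2]\},\qquad\pi(f)=1_{\mathcal C}(f)\,P(\xi\in A(f)).$$
If $f\in\mathcal C$ and $\bar f\in A(f)$, then $f-\bar f\ge g$ on all of $\mathbb R$.

For $k\ge2\ell-1$ we have $\|\chi\|_k\le e^{-\gamma k/3}$. So Lemma 3.1 gives, for $u\ge K^2$,
$$P\bigl(|\xi(x)|>\tfrac12|x|^{H-\gamma/4}\text{ for some }|x|\ge u\bigr)\le C\exp(-cu^{\gamma/6}).\tag{3.4}$$

The next two lemmas compare $\pi(\xi)$ with $p_R$ in both directions.

**Lemma 3.2.** *Let $\varepsilon>0$ and $R_\ell=\ell^{1/H}e^{\ell+m+1}$. For large $\ell$ one can couple $\xi$ and $X$ so that, with probability at least $1-e^{-\ell^{9/8}}$,*
$$\pi(\xi)\ge e^{-\varepsilon\ell}\bigl(p_{R_\ell}-e^{-\ell^{9/8}}\bigr)_+^{1+\varepsilon}.$$

**Proof:** Call $W$ regular if the event in (3.4) with $u=K^2$ fails and
$$|W[\chi](x)-\chi(k)W[1](x)|\le\ell^{-1/8}|x|^H\min(1,|x|)^{\gamma/2},\qquad0<|x|\le K^2,$$
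where $k=\lfloor\ln|x|\rfloor$. The function $\chi$ is $2/m$-Lipschitz and vanishes on $(-\infty,0]$. Therefore $\|\chi-\chi(k)\|_k\le Cm^{-1}e^{-\gamma k^-}$, where $k^-=\max(-k,0)$. Apply Lemma 3.1 to $\chi-\chi(k)$ with $\lambda=c\ell^{5/8}e^{\gamma k^-/2}$ and sum over $k\le2\ell$. Together with (3.4), this shows that $W$ is regular with probability at least $1-e^{-\ell^{9/8}}$.

Let $\bar W$ be an independent noise and $\bar\xi=\bar W[\chi]$. Take $X(x)=\ell\,W[1](\ell^{-1/H}x)$, and define $Y$ in the same way from $\bar W$. The event defining $p_{R_\ell}$ says that $W[1]-\bar W[1]\ge-1/\ell$ for $|x|\le e^{\ell+m+1}$. Moreover, $\chi(k)\ne0$ forces $1\le|x|\le e^{\ell+m+1}$.

If this event occurs and both noises are regular, then $\xi-\bar\xi\ge g-\kappa h$ on $[-K^2,K^2]$. Since $0\le h\le Ce^{H(\ell+m)}\le\frac12K^{2H-\gamma/2}$, both $\xi$ and $\bar\xi-\kappa h$ lie in $\mathcal C$. Thus, for regular $W$,
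$$P\bigl(\bar\xi-\kappa h\in A(\xi)\mid W\bigr)\ge p_{R_\ell}-e^{-\ell^{9/8}}.$$
By (P2), $\|\kappa h\|^2=o(\ell)$. Now apply (3.1) to $G=\bar\xi$ and $f=\kappa h$, with $F$ the indicator of $A(\xi)+\kappa h$ and $q=1/(1+\varepsilon)$. $\Box$

**Lemma 3.3.** *For large $\ell$ there is $C_\ell$ with the following property. For each $j\ge1$ one can construct $X$ together with independent copies $\xi_0,\dots,\xi_j$ of $\xi$, and an event of probability at least $1/2$ independent of them, on which*
$$p_R\ge\frac12\prod_{n=0}^j\pi(\xi_n)\qquad\text{for }R\le K^j/C_\ell.$$

**Proof:** Let $\chi_*=(1-\sum_{n=0}^j\chi_n^2)^{1/2}$, and let $\xi_*$ be an independent copy of $W[\chi_*]$. By (3.2), $\tilde X=\sum_{n=0}^j\xi_n^{(n)}+\xi_*$ is an fBm. The function $\chi_*$ vanishes on $[m,(j+1)\ell]$, so $\|\chi_*\|_k\le e^{-\gamma\min(k-m,(j+1)\ell-k)}$ in this range. By Lemma 3.1, with probability at least $1/2$,
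$$|\xi_*(x)|\le\tfrac12c_0\kappa|x|^H\ \text{ for }K\le|x|\le K^j,\qquad|\xi_*(x)|\le CK^H\ \text{ for }|x|\le K.$$

Construct $\tilde Y$ in the same way from independent $\bar\xi_n,\bar\xi_*$. Suppose that these bounds hold for $\xi_*$ and $\bar\xi_*$, and that $\xi_n\in\mathcal C$ and $\bar\xi_n\in A(\xi_n)$ for all $n$. Then (3.3) gives $\tilde X-\tilde Y\ge-(2C+1)K^H$ on $[-K^j,K^j]$. Rescale by self-similarity so that this lower bound becomes $-1$. $\Box$

**Proof of Proposition 2.1.** By (1.1) and Jensen's inequality, $\mathbb Ep_R=R^{-1+o(1)}$ and $\mathbb Ep_R^q\ge R^{-\max(q,1)+o(1)}$. Put
$$z_\ell(q)=-\ell^{-1}\ln\mathbb E\pi(\xi)^q.$$
The terms $e^{-\ell^{9/8}}$ in Lemma 3.2 are therefore negligible. That lemma and Jensen's inequality give, as $\ell\to\infty$,
$$z_\ell(q)\le-\frac{\ln\mathbb Ep_{R_\ell}^q}{\ln R_\ell}+o(1).$$
Conversely, Lemma 3.3 gives $\limsup_R(-\ln\mathbb Ep_R^q/\ln R)\le z_\ell(q)$ for each large $\ell$. Since $R_\ell$ takes all large values, the limit $\zeta_H(q)$ exists and
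$$z_\ell(q)\to\zeta_H(q).\tag{3.5}$$
Both $z_\ell$ and $\zeta_H$ are nondecreasing, and they are concave by Hölder's inequality. $\Box$

**Proof of Theorem 2.3.** *Upper bound on $\zeta_H$.* For $F\ge0$ let $\mathcal TF(X)=\mathbb E\bigl(F((X-Y)/\sqrt2)\mid X\bigr)$. The reverse hypercontractive inequality of Borell (1982) states that $\|\mathcal TF\|_q\ge\|F\|_{(1+q)/2}$ for $0<q<1$. Let $F$ be the indicator of $\{f\ge-1/\sqrt2\text{ on }[-R,R]\}$. Then
$$\mathbb Ep_R^q\ge(\mathbb Ep_R)^{2q/(1+q)},$$
so $\zeta_H(q)\le2q/(1+q)$. The minimum of $1+q-2q/(1+q)$ is $2\sqrt2-2$, attained at $q=\sqrt2-1$.

*Lower bound on $\zeta_H$.* Choose $u>0$ so large that the number $\epsilon>0$ defined by
$$e^{-\epsilon^2}=P\Bigl(\sup_{|x|\le1}|B_H(x)|\le ue^{-H}\Bigr)$$
is less than $1$. Define $r_0$ by $ur_0^H=1/\sqrt2$, and put
$$f_R(x)=\frac{uH}{\phi(0)}\int_{r_0}^Rr^{H-1}\bigl(\phi(0)-\phi(x/r)\bigr)\,dr.$$
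Then $f_R\ge0$, and $1/\sqrt2+f_R(x)\ge u|x|^H$ for $|x|\le R$. By (P2), $\|f_R\|^2\le u^2H^2\phi(0)^{-1}\ln(R/r_0)$. Let
$$Q(w)=P\bigl(B_H\le1/\sqrt2-wf_R\text{ on }[-R,R]\bigr).$$

Symmetric convex sets are positively correlated under a centered Gaussian measure (Royen (2014)). Apply this to the event $\{\sup_{|x|\le1}|B_H|\le1/\sqrt2\}$ and the events $\{\sup_{|x|\le e^{k+1}}|B_H|\le ue^{kH}\}$, $0\le k\le\ln R$. This gives $Q(-1)\ge cR^{-\epsilon^2}$. Also $Q(0)=R^{-1+o(1)}$ by (1.1).

Ehrhard's (1983) inequality for convex sets shows that $w\mapsto\Psi^{-1}(Q(w))$ is convex. Hence, for $w>0$,
$$Q(w)\le R^{-(1+(1-\epsilon)w)^2+o(1)}.$$
Apply (3.1) to $p_R$, shifting $X$ by $-\sqrt2wf_R$. We obtain
$$\zeta_H(q)\ge q\bigl(1+(1-\epsilon)w\bigr)^2-\frac{q}{1-q}\,\frac{u^2H^2w^2}{\phi(0)}.$$
The left side is finite, and maximising over $w$ yields
$$\zeta_H(q)\ge\frac{q}{1-\lambda(1-q)}>q,\qquad\lambda=\frac{(1-\epsilon)^2\phi(0)}{u^2H^2}.\tag{3.6}$$
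In particular $d_H<1$.

*The limit $H\to0$.* In this step the constants do not depend on $H$. By (3.2), $1=\phi(0)(H^{-1}+O(1))$. Let
$$G_v(x)=\int_{e^{-v}<r<1}r^{-1}\psi((x-y)/r)\,dW.$$
This process has variance $\phi(0)v$, and its increments have variance at most $C\phi(0)e^{2v}|x-x'|^2$. Treating a grid of mesh $e^{-v}$ and the oscillations on its cells separately, we get
$$\mathbb E\sup_{|x|\le1}|G_v(x)|\le\sqrt{\phi(0)}\bigl(\sqrt2\,v+C\sqrt{1+v}\bigr).$$
We have $\int_{r<1}e_x\,dW=\int_0^\infty He^{-Hv}G_v(x)\,dv$. The value of this integral at $x=0$ has bounded variance, as does the derivative of the part of $W[1]$ with $r\ge1$. Therefore
$$\mathbb E\sup_{|x|\le1}|B_H(x)|\le\sqrt{2/H}+O(1).$$
Take $u=(1+\varepsilon)\sqrt{2/H}$. Then $\epsilon\to0$ by the Borell–TIS inequality, so $\lambda\to\frac12(1+\varepsilon)^{-2}$. Since $\varepsilon>0$ is arbitrary, (3.6) gives $\zeta_H(q)\to2q/(1+q)$. Taking $q=\sqrt2-1$ proves that $d_H\to2\sqrt2-2$.

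*The case $H=1/2$.* Shift $X$ by $-\sqrt2(\sqrt{|x|\wedge R}-1)_+$, which has squared norm $\ln R$. After this shift, the event defining $p_R$ implies $2+B(x)>\sqrt{|x|}$ on $[-R,R]$, where $B=(X-Y)/\sqrt2$.

Let $\varsigma$ be the first $x>0$ with $2+B(x)=\sqrt x$. Optional stopping for $(2+B(x))^2-x$, followed by the FKG inequality, gives
$$4\ge R\,P\bigl(\varsigma>R,\ B(R)\ge\sqrt{2R}\bigr)\ge R\,\Psi(\sqrt2)\,P(\varsigma>R).$$
The two sides of $B$ are independent, so the shifted event has probability at most $CR^{-2}$. By (3.1), $\zeta_{1/2}(q)\ge2q-q/(2(1-q))$. The choice $q=1-1/\sqrt2$ gives $d_{1/2}\le\sqrt2-1/2$. $\Box$

The lower bound in Theorem 2.2 needs four more lemmas. The first shows that walls admitting a partner are frequent enough.

**Lemma 3.4.** *Let $0<\beta<d_H$. There are $\sigma\in(0,1)$ and $\alpha\in(0,1-\beta)$ such that $P(\pi(\xi)\ge K^{-\sigma})\ge K^{-\alpha}$ for all large $\ell$.*

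**Proof:** Fix $1-d_H<\alpha'<\alpha<1-\beta$. Since $\zeta_H(1/2)>1/2$, we can choose $\sigma'<1$ so close to $1$ that
$$\sup_{0<q\le1}(\zeta_H(q)-\sigma'q)<\alpha',\qquad\zeta_H(1/2)-\sigma'/2>\zeta_H(1)-\sigma'.$$
By (3.5) and monotonicity in $q$, both inequalities hold for $z_\ell$ when $\ell$ is large. Concavity then gives $\sup_{q>0}(z_\ell(q)-\sigma'q)<\alpha'$.

Fix such an $\ell$. Cramér's theorem for $\ln\pi(\xi)$, applied conditionally on $\pi(\xi)>0$, gives
$$\lim_{j\to\infty}\frac1{j\ell}\ln P\Bigl(\prod_{n=1}^j\pi(\xi_n)\ge K^{-j\sigma'}\Bigr)=-\sup_{q>0}\bigl(z_\ell(q)-\sigma'q\bigr)>-\alpha'.$$
By Lemma 3.3, $P(p_R\ge R^{-\sigma'-\varepsilon})\ge R^{-\alpha'}$ for every $\varepsilon>0$ and all large $R$. This statement no longer involves $\ell$. Lemma 3.2 now gives the claim for any $\sigma\in(\sigma',1)$. $\Box$

The next lemma is a second moment argument in the style of Kahane (1985).

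**Lemma 3.5.** *Fix a large $\ell$, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $A_n=A_n'\cap\mathcal C$, where each $A_n'$ is closed and depends only on restrictions to $[-K^2,K^2]$. Suppose that $P(\xi\in A_n)\ge K^{-\alpha}$ for all $n$. If $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, then with positive probability*
$$\Lambda=\{t\in[0,1]:\ \theta_{K^nt}\xi_n\in A_n\text{ for all }n\ge1\}$$
*carries a probability measure $\mu$ with $\iint|t-t'|^{-\beta}\,d\mu\,d\mu<\infty$.*

**Proof:** Let $F_n(t)=1\{\theta_{K^nt}\xi_n\in A_n\}/P(\xi\in A_n)$ and $u_n=K^n|t-t'|/4$. We always have $\mathbb EF_n(t)F_n(t')\le K^\alpha$.

If $u_n\ge K^2$, drop the constraints of $\mathcal C$ for $|x|>u_n$. The two resulting events are independent by (P1). By (3.4), each has probability at most $(1+C_\ell/u_n)P(\xi\in A_n)$. Multiplying over $n$, we obtain, uniformly in $j$,
$$\mathbb E\prod_{n\le j}F_n(t)F_n(t')\le C_\ell|t-t'|^{-\alpha}.$$

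Thus the measures $\mu_j=\prod_{n\le j}F_n(t)\,dt$ on $[0,1]$ have mean mass $1$ and bounded expected $\beta$-energy. The energy dominates the squared mass. By the Paley–Zygmund and Markov inequalities, with positive probability infinitely many $\mu_j$ have mass at least $1/2$ and energy below a fixed constant. A weak limit point of these measures is nonzero, has finite energy, and is carried by $\Lambda$. $\Box$

Let $U(x)=\int_{|y|<2,\,r<1}e_x\,dW$. This process is continuous and vanishes for $|x|\ge3$, and $W[1]-U$ is smooth on $[-1,1]$. Let $\bar U$ be an independent copy, and put $D(s,t)=\bar U(t)-U(s)$. We write $\operatorname{pr}$ for projection on the first coordinate.

**Lemma 3.6.** *Let $0<\beta<d_H$ and $M>0$. There is $c_1>0$ such that, with positive probability, some compact $\Gamma\subset[-\frac12,\frac12]^2$ has $\dim\operatorname{pr}\Gamma\ge\beta$ and satisfies, for all $(s,t)\in\Gamma$:*

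(i) $D(s,t)-D(s+x,t+x)\ge c_1|x|^H+M|x|$ *whenever $(s+x,t+x)\in[-1,1]^2$;*

(ii) $D(s,t)-M\ge\max\bigl(\|U\|_\infty,\ \|\bar U\|_\infty,\ \sup_{\mathbb R^2\setminus[-1,1]^2}D\bigr)$.

**Proof:** Take $\sigma,\alpha$ and a large $\ell$ from Lemma 3.4, and put $\mathcal G=\{f:\pi(f)\ge K^{-\sigma}\}$. The map $f\mapsto P(\xi\in A(f))$ is upper semicontinuous, so $\mathcal G$ has the form required in Lemma 3.5. For independent copies $\xi_n,\bar\xi_n$ of $\xi$, consider the compact set
$$\Gamma_0=\bigl\{(s,t)\in[0,1]^2:\ \theta_{K^ns}\xi_n\in\mathcal G,\ \ \theta_{K^nt}\bar\xi_n\in A(\theta_{K^ns}\xi_n)\text{ for all }n\ge1\bigr\}.$$

We use Lemma 3.5 twice. First, with positive probability, the points $s$ satisfying all the conditions involving $\mathcal G$ carry a probability measure $\mu$ of finite $\beta$-energy. Condition on such a sequence $(\xi_n)$ and fix $\mu$.

Second, for each such $s$, the sets $A_n=A(\theta_{K^ns}\xi_n)$ have probability at least $K^{-\sigma}$, and $\sigma<1$. Hence $s\in\operatorname{pr}\Gamma_0$ with positive conditional probability. By Fubini's theorem, $\mu(\operatorname{pr}\Gamma_0)>0$ with positive probability. In that case $\dim\operatorname{pr}\Gamma_0\ge\beta$ by Frostman's criterion.

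By (3.2) and (P1), adding an independent smooth process to $\sum_{n\ge1}\xi_n^{(-n)}$ gives an fBm $X$. Construct $Y$ likewise from the $\bar\xi_n$. By (3.3), there is a random $C_1$ such that
$$\theta_sX(x)-\theta_tY(x)\ge c_0\kappa|x|^H-C_1|x|,\qquad(s,t)\in\Gamma_0,\ |x|\le1.$$
Translate by $-1/2$ and pass from the two fBms to $U,\bar U$. For $|x|\le1/2$ this changes only $C_1$. Put $c_1=c_0\kappa/2$.

We can now find deterministic $\epsilon\in(0,1/8)$, $M'<\infty$ and closed intervals $I,J\subset[-\frac12,\frac12]$ of length $\epsilon$ such that the following event has positive probability:

- $\|U\|_\infty\le M'$ and $\|\bar U\|_\infty\le M'$;
- some compact $\Gamma\subset I\times J$ with $\dim\operatorname{pr}\Gamma\ge\beta$ satisfies (i) for $|x|\le2\epsilon$.

Mollify the indicator of the $\epsilon/2$-neighbourhood of $I$ with the normalised kernel $\psi(\cdot/r)$, and average over $r\in[\epsilon/4,\epsilon/2]$. This gives a Cameron–Martin function $f_I$ of $U$ with $0\le f_I\le1$. It equals $1$ on $I$ and vanishes outside the $\epsilon$-neighbourhood of $I$. Define $f_J$ in the same way.

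Replace $(U,\bar U)$ by $(U-Lf_I,\bar U+Lf_J)$. Then $D$ increases by $2L$ on $I\times J$ and by at most $2L$ everywhere. It increases by at most $L$ outside the product of the two $\epsilon$-neighbourhoods. For large $L$, both (i) and (ii) therefore hold on the event above. The shifted law is equivalent to the original one, which proves the lemma. $\Box$

From now on $B_H=W[1]$. For $\rho=2^{-k}$ and $z\in\rho\mathbb Z$, put
$$U_{k,z}(x)=\int_{|y-z|<2\rho,\,r<\rho}e_x\,dW,\qquad V_k=W[1_{[\ln\rho,\infty)}].$$
Then $\rho^{-H}U_{k,z}(z+\rho\,\cdot)$ has the law of $U$, and $B_H-U_{k,z}-V_k$ is constant on $[z-\rho,z+\rho]$. Define
$$\eta_k(z)=\rho^{-H}\|U_{k,z}\|_\infty+\rho^{-H}\sup_{|x|\le10\rho}|\theta_zB_H(x)|+\rho^{1-H}\sup_{|x-z|\le\rho}|V_k'(x)|.$$

**Lemma 3.7.** *There is $M_0$ such that, almost surely for all large $n$, we have $\sum_{k=1}^n\eta_k(z_k)\le M_0n$ whenever $x\in[0,T+b]$, $z_k\in2^{-k}\mathbb Z$ and $|z_k-x|\le10\cdot2^{-k}$ for all $k\le n$.*

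**Proof:** There are at most $C\,61^n$ such sequences. For a fixed sequence, the sum has mean at most $Cn$ by scaling. It is a supremum of Wiener integrals $\int\sum_{k\le n}f_k\,dW$, where
$$\int f_k(y,r)^2\,dy\le Cr^{-1}e^{-4\gamma|\ln r+k\ln2|}.$$
By Minkowski's inequality in $y$, the variance of each integral is at most
$$C\int\Bigl(\sum_{k\le n}e^{-2\gamma|v+k\ln2|}\Bigr)^2dv\le Cn.$$
The Borell–TIS inequality bounds the failure probability by $\exp(-c(M_0-C)^2n)$. Take $M_0$ large and apply the Borel–Cantelli lemma. $\Box$

**Proof of Theorem 2.2.** We use the almost sure bound $O(\delta^H\sqrt{\ln(1/\delta)})$ on the modulus of continuity of $B_H$ on compact intervals.

*Step 1: upper bounds.* Fix $q\in(0,1]$ and small $\varepsilon,r_0>0$. Let $\delta=2^{-k}$ and $r_s=\min(r_0,s,T-s)$. Let $\mathcal N^*_\delta$ count the points $s\in[0,T]\cap\delta\mathbb Z$ for which some $t\in\delta\mathbb Z$ with $a/2\le t-s\le2b$ satisfies
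$$\theta_tB_H(x)\le\theta_sB_H(x)+\delta^{H(1-\varepsilon)},\qquad|x|\le r_s.$$
By the modulus of continuity, almost surely for small $\delta$, the set $\mathcal E$ is covered by $\mathcal N^*_\delta$ intervals of length $2\delta$. Likewise $\mathcal N_n\le C\mathcal N^*_\delta$ when $\delta\le1/n<2\delta$.

Cover the range of $(s,t)$ by finitely many squares $I\times J$ of side $r_0$. Norros and Saksman (2009, Theorem 4) show that the increments of fBm on two intervals of equal length have finite mutual information if this length is small enough relative to their distance. So, for small $r_0$, the joint law of the increments on the $r_0$-neighbourhoods of $I$ and $J$ is absolutely continuous with respect to the product law. It therefore suffices to prove an almost sure bound for each square, with $B_H$ replaced by $X$ near $I$ and by $Y$ near $J$.

Fix $s$. Given $X$, the probability of the displayed event does not depend on $t$, and it is distributed as $p_R$ with $R=r_s\delta^{-(1-\varepsilon)}$. Put $\zeta'=(1-\varepsilon)\zeta_H(q)\in(0,1)$. If $r_s\ge\delta$, then $s$ is counted with probability at most
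$$\mathbb E\min(1,C\delta^{-1}p_R)\le C\delta^{-q}\,\mathbb Ep_R^q\le C\delta^{-q}R^{-\zeta'}.$$
The sum of $r_s^{-\zeta'}$ over these $s$ is at most $C/\delta$, and at most two points have $r_s<\delta$. So the expected count is at most $C\delta^{-(1+q-(1-\varepsilon)\zeta')}$. Apply Markov's inequality and the Borel–Cantelli lemma, then let $\varepsilon\to0$ and optimise over $q$. This bounds the upper Minkowski dimension of $\mathcal E$ and $\limsup\ln\mathcal N_n/\ln n$ by $d_H$.

*Step 2: lower bound on the dimension.* For $c>0$, let $\mathcal E_c\subset\mathcal E$ be the compact set of points $s\in[0,T]$ such that, for some $\tau\in[a,b]$,
$$Z_H(\tau,s)-Z_H(\tau,s')\ge c|s-s'|^H\qquad\text{for all }s'\in[0,T].$$
Fix $0<\beta<d_H$. We show that $\mathcal B=\{\dim\mathcal E_c<\beta\text{ for all }c>0\}$ is a null event. The idea is to resample the fine noise near the endpoints of the best window.

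Write $\Delta f(s,t)=f(t)-f(s)$ and
$$\mathcal D=\{(s,t):0\le s\le T,\ a\le t-s\le b\}.$$
Let $\rho=2^{-k}$ be small. Call $(z,z')\in(\rho\mathbb Z)^2$ admissible if the square $Q_{z,z'}=(z,z')+[-\rho,\rho]^2$ lies in $\mathcal D$. Every point of $\mathcal D$ is within $10\rho$, in each coordinate, of an admissible pair.

For an admissible pair put $\tilde B=B_H-U_{k,z}-U_{k,z'}$, and let $M_1=40M_0$. Let $O_{z,z'}$ be the event that $\tilde B$ is $M_1\rho^{H-1}$-Lipschitz on $[z-\rho,z+\rho]$ and on $[z'-\rho,z'+\rho]$, and that
$$\Delta\tilde B(z,z')\ge\max_{\mathcal D}\Delta\tilde B-M_1\rho^H.$$
This event depends only on the noise outside the two boxes that define $U_{k,z}$ and $U_{k,z'}$.

If $(z,z')$ is within $10\rho$ of a maximiser of $\Delta B_H$ on $\mathcal D$ and $\eta_k(z)+\eta_k(z')\le4M_0$, then $O_{z,z'}$ occurs. By Lemma 3.7, the event $O_k=\bigcup_{z,z'}O_{z,z'}$ therefore occurs, almost surely, for a set of $k$ of lower density at least $1/2$. Fatou's lemma gives
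$$\limsup_{k\to\infty}P(\mathcal B\cap O_k)\ge\tfrac12P(\mathcal B).\tag{3.7}$$

Let $S_{z,z'}$ be the event of Lemma 3.6, with $M=3M_1$, for the rescaled pair $(U_{k,z},U_{k,z'})$. It depends only on the noise inside the two boxes. Its probability $p_*>0$ does not depend on $k,z,z'$. Suppose that $O_{z,z'}\cap S_{z,z'}$ occurs, and let $(s,t)\in(z,z')+\rho\Gamma$. Then
$$\Delta\tilde B(s,t)\ge\max_{\mathcal D}\Delta\tilde B-2M_1\rho^H.$$

Consider $(s',t')\in\mathcal D\setminus Q_{z,z'}$. If $t'$ is within $3\rho$ of $z$, or $s'$ is within $3\rho$ of $z'$, then at most one of the four terms in $\Delta(U_{k,z}+U_{k,z'})(s',t')$ is nonzero, because $a>6\rho$. Otherwise this expression equals $U_{k,z'}(t')-U_{k,z}(s')$. In both cases (ii) gives
$$\Delta B_H(s,t)\ge\Delta B_H(s',t')+M_1\rho^H.\tag{3.8}$$
If instead $(s+x,t+x)\in Q_{z,z'}$, then (i) and the Lipschitz bound give
$$\Delta B_H(s,t)-\Delta B_H(s+x,t+x)\ge c_1|x|^H.$$

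Hence $s\in\mathcal E_c$ with $c=\min(c_1,M_1\rho^HT^{-H})$, so $\mathcal B$ fails. By (3.8), every maximiser of $\Delta B_H$ on $\mathcal D$ lies in $Q_{z,z'}$. Thus at most nine of the events $O_{z,z'}\cap S_{z,z'}$ can occur together.

By martingale convergence, there are events $\mathcal B_k$, depending only on the noise in $\{r\ge2^{-k}\}$, such that $P(\mathcal B_k\,\triangle\,\mathcal B)\to0$. Independence gives
$$9P(\mathcal B_k\setminus\mathcal B)\ge\sum_{z,z'}P(\mathcal B_k\cap O_{z,z'}\cap S_{z,z'})\ge p_*P(\mathcal B_k\cap O_k).$$
The left side tends to $0$, so (3.7) forces $P(\mathcal B)=0$. Therefore $\dim\mathcal E\ge d_H$ almost surely. Together with Step 1, this identifies both dimensions.

*Step 3: lower bound on $\mathcal N_n$.* By Step 2, almost surely $\dim\mathcal E_c\ge\beta$ for some $c>0$. Let $s\in\mathcal E_c$, with window length $\tau$. Choose $\tau_n\in[a,b]\cap n^{-1}\mathbb Z$ within $1/n$ of $\tau$, and let $s_n$ maximise $Z_H(\tau_n,\cdot)$ on the grid. Uniformly in $s$,
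$$c|s-s_n|^H\le Z_H(\tau,s)-Z_H(\tau,s_n)\le O\bigl(n^{-H}\sqrt{\ln n}\bigr).$$
So $\mathcal E_c$ is covered by $\mathcal N_n$ intervals of length $n^{-1+o(1)}$. The lower Minkowski dimension is at least the Hausdorff dimension, so $\liminf\ln\mathcal N_n/\ln n\ge\beta$. Letting $\beta\uparrow d_H$ completes the proof. $\Box$
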